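\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\wfomc}{\textsc{wfomc}}
\newcommand{\Ess}{\mathit{EssentialDAG}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\fa}{\operatorname{fa}}
\newcommand{\bk}{{\bm k}}
\newcommand{\bs}{{\bm s}}
\newcommand{\bt}{{\bm t}}
\newcommand{\bp}{{\bm p}}
\newcommand{\bd}{{\bm\delta}}
\newcommand{\bz}{{\bm 0}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}

\title{A Short Proof for Counting Essential DAGs with Logical Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Bizzaro, Serafini and Malhotra:
weighted model counting in two-variable logic with counting quantifiers
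(C$^2$) takes polynomial time when one relation must form an essential DAG
with indegrees at most a constant $d$. The original proof refines the type of
every node by the types of its parents. Ours uses ordinary $1$-types only and
rests on two identities, one obtained by toggling a single node and the other
by removing a rooted tree. It also gives more. The running time is bounded by
a polynomial independent of $d$, so the theorem holds for essential DAGs of
unbounded indegree.
\end{abstract}

\section{Introduction}

We give a simpler proof that essential DAGs can be counted in polynomial time
under C$^2$ constraints. A directed acyclic graph (DAG) is \emph{essential} if
no other DAG encodes the same conditional independences. These are the causal
structures that independence information determines completely.
\citet{bsm} showed how to count them, with weights and logical background
knowledge, when all indegrees are at most a fixed $d$.

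Call a node $v$ a \emph{copy} if its parents are exactly some node $a$ and the
parents of $a$. A DAG is essential precisely when it has no copies. The proof
of Bizzaro et al.\ builds such a DAG by adding sinks, and subtracts at each
step the parent sets that would create a copy. The weight to be subtracted
depends on the edges already present. They therefore introduce predicates
recording how many parents of each type a node has, and carry these through
the recursion. With $u$ original types, their table has $u\binom{d+u}{u}$
coordinates.

We avoid this bookkeeping by allowing copies and letting them cancel. Consider
the sets $S$ of nodes of an arbitrary nonempty DAG such that
\[
  \{\text{children of nodes of }S\}\ \subseteq\ \{\text{copies}\}\ \subseteq\ S.
\]
The empty set qualifies exactly when the DAG is essential, and as many
qualifying sets have even size as odd size. A nonempty qualifying set falls
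into rooted trees whose nodes share their outside parents, and the weight of
attaching such a tree does not depend on any other edge. These two
observations, Propositions~\ref{prop:cancel} and~\ref{prop:split}, are the
whole combinatorial argument. There are no refined types and no forbidden
parent sets to count, and the table has $2u+1$ coordinates for every $d$.

Section~\ref{sec:related} reviews earlier work and
Section~\ref{sec:background} fixes notation and states the two results we
quote. Section~\ref{sec:main} proves the theorem. Section~\ref{sec:special}
works out the case without logical constraints, and
Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

\citet{amp} characterize essential DAGs by the absence of unprotected edges,
which are the covered edges of \citet{chickering}. \citet{steinsky} counts
essential DAGs by adapting the inclusion--exclusion of \citet{robinson} for
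DAGs, and \citet{rizzi} give a different recurrence. Our first identity extends
Robinson's cancellation: on a DAG without copies it is the alternating sum over
sets of sinks. Our second adapts the classical decomposition of rooted forests
of bounded height \citep{riordan}.

Weighted first-order model counting (WFOMC) is tractable for two-variable logic
\citep{skolem,beame} and for C$^2$ \citep{kuzelka}. \citet{mbs} add acyclicity
and other graph axioms by splitting the domain, and \citet{kuang} treat such
axioms through graph polynomials. The closest work is \citet{bsm}, whose proof
is the only earlier one we know for the essential DAG axiom. We keep its pair
weights, and the idea from \citet{mbs} of a dynamic program over type counts.
We do not invoke any of its propositions, or any tractability result for a
graph axiom.

\section{Background}
\label{sec:background}

\subsection{Notation}

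We write $[n]=\{1,\dots,n\}$. Bold letters are vectors of $u$ non-negative
integers, compared componentwise, and $\bd_i$ is the $i$th unit vector. We put
$|\bk|=\sum_i k_i$ and $\binom{\bk}{\bs}=\prod_i\binom{k_i}{s_i}$. Empty
products, including $0^0$, equal $1$.

\subsection{Markov Equivalence and Essential DAGs}

For a node $v$ of a DAG, $\pa(v)$ is its set of parents and
$\fa(v)=\pa(v)\cup\{v\}$.

\begin{definition}[Copy]
A node $v$ \emph{copies} a node $a$ if $\pa(v)=\fa(a)$. A \emph{copy} is a node
that copies some node, necessarily one of its parents.
\end{definition}

In the usual terminology, $v$ copies $a$ when $a\to v$ is an unprotected edge.
The standard characterization of Markov equivalence classes of size one thus
reads as follows.

\begin{proposition}[{\citealp[Corollary~4.2]{amp}}]
\label{prop:amp}
A DAG is essential exactly when none of its nodes is a copy.
\end{proposition}

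\subsection{Weighted First-Order Model Counting}

The logic C$^2$ is function-free first-order logic with two variables $x,y$ and
the additional quantifiers $\exists^{=k}$, $\exists^{\le k}$,
$\exists^{\ge k}$. Each predicate $Q$ has weights $w(Q)$ and $\overline w(Q)$.
The weight of an interpretation is a product with one factor per ground atom:
$w(Q)$ for a true $Q$-atom and $\overline w(Q)$ for a false one. We write
$\wfomc(\Phi,n)$ for the total weight of the models of $\Phi$ on $[n]$. Time
means bit operations for rational weights and arithmetic operations for real
weights. As usual, predicates have arity one or two.\footnote{Nullary
predicates are removed by summing over their truth values. With higher arities
the proof is unchanged, except that each ground atom on three or more distinct
elements is unconstrained and contributes a factor $w(Q)+\overline w(Q)$.}

Like Bizzaro et al., we use the standard elimination of existential and
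counting quantifiers. For its formulation with an added axiom, see also
\citet[Lemma~2 and Section~2.4]{toth}.

\begin{theorem}[\citealp{skolem,kuzelka}]
\label{thm:reduction}
For every C$^2$ sentence $\Phi$ there is a quantifier-free formula
$\phi(x,y)$, over a larger vocabulary, with the following property. For any
constraint $\Lambda$ on the original predicates, $\wfomc(\Phi\land\Lambda,n)$
can be computed in time polynomial in $n$ using an oracle that returns
$\wfomc(\forall xy.\phi(x,y)\land\Lambda,n)$ for given weights. The oracle
algorithm does not depend on $\Lambda$.
\end{theorem}

\subsection{Types and Weighted Graphs}

Fix a quantifier-free $\phi(x,y)$ and a binary predicate $R$. A
\emph{$1$-type} assigns truth values to the atoms whose only variable is $x$.
A \emph{$2$-table} assigns truth values to the atoms containing both $x$ and
$y$, where $x\ne y$. Both are weighted by the product of the weights of their
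literals. Number the $1$-types satisfying $\phi(x,x)\land\neg R(x,x)$ as
$1,\dots,u$, and let $w_i$ be the weight of type $i$.

Give $x$ type $i$ and $y$ type $j$, and consider the $2$-tables that make
$\phi(x,y)\land\phi(y,x)$ true. Let $c_{ij}$ be the total weight of those with
$R(x,y)\land\neg R(y,x)$, and $e_{ij}=e_{ji}$ the total weight of those with
$\neg R(x,y)\land\neg R(y,x)$. A \emph{typed set} is a finite set $V$ with a
map $\tau\colon V\to[u]$; its subsets inherit the types. A DAG $G$ on $V$ has
weight
\[
  W(G)=\prod_{a\to b}c_{\tau(a)\tau(b)}
       \prod_{\{a,b\}\text{ non-adjacent}}e_{\tau(a)\tau(b)} ,
\]
where $a\ne b$ in both products. Once the types $\tau$ and the graph $G$ of
$R$ are prescribed, $\forall xy.\phi(x,y)$ constrains the $2$-table of each
pair separately. Its models with these types and this graph therefore have
total weight
\begin{equation}
\label{eq:models}
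  W(G)\prod_{a\in V}w_{\tau(a)} .
\end{equation}
For disjoint $A,B\subseteq V$ we write
$c(A,B)=\prod_{a\in A,\,b\in B}c_{\tau(a)\tau(b)}$, and similarly $e(A,B)$.

\section{Counting with the Essential DAG Axiom}
\label{sec:main}

The axiom $\Ess(R,d)$ requires the graph of $R$ to be an essential DAG with all
indegrees at most $d$. We count these graphs within a larger family.

\begin{definition}[Admissible Set]
Let $G$ be a DAG on a typed set $V$. A set $S\subseteq V$ is \emph{admissible}
for $G$ if every node $v$ satisfies:
\begin{itemize}
\item[\textup{(A1)}] if $v$ is a copy, then $v\in S$;
\item[\textup{(A2)}] if $v$ has a parent in $S$, then $v$ is a copy.
\end{itemize}
For $d\ge-1$, let $Z_d(V,S)$ be the sum of $W(G)$ over the DAGs $G$ on $V$
that have all indegrees at most $d$ and for which $S$ is admissible.
\end{definition}

The graph with no nodes gives $Z_d(\emptyset,\emptyset)=1$, also for $d=-1$. By
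Proposition~\ref{prop:amp}, $Z_d(V,\emptyset)$ is the total weight of the
essential DAGs with indegrees at most $d$.

\begin{example}
Take the edges $1\to3$, $2\to3$, $1\to4$, $2\to4$ and $3\to4$. The only copy is
$4$, which copies $3$. The admissible sets are $\{4\}$ and $\{3,4\}$.
\end{example}

The first identity expresses $Z_d(V,\emptyset)$ through the values with
$S\neq\emptyset$.

\begin{proposition}
\label{prop:cancel}
If $V\ne\emptyset$, then
$\displaystyle\sum_{S\subseteq V}(-1)^{|S|}Z_d(V,S)=0$.
\end{proposition}

\begin{proof}
Fix a DAG $G$ on $V$ and a topological order. The first node is not a copy, so
there is a last node $z$ that is not a copy. All children of $z$ are copies.
Hence neither (A1) nor (A2) depends on whether $z\in S$. Toggling $z$ pairs the
admissible sets of $G$ with opposite signs, so $W(G)$ has coefficient zero.
\end{proof}

The second identity expresses the values with $S\ne\emptyset$ through smaller
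node sets.

\begin{proposition}
\label{prop:split}
Let $v^*\in S\subseteq V$. Then
\begin{equation}
\label{eq:split}
  Z_d(V,S)=\sum_{(T,r,P)}\lambda\cdot
  Z_{d-|P|-1}(C,C)\cdot Z_d(V\setminus T,\,S\setminus T),
\end{equation}
where the sum is over the triples with $v^*\in T\subseteq S$, $r\in T$,
$P\subseteq V\setminus S$ and $|P|\le d$, and where
\[
  C=T\setminus\{r\},\qquad
  \lambda=c(P,T)\;c(\{r\},C)\;e\bigl(V\setminus(T\cup P),\,T\bigr).
\]
\end{proposition}

\begin{proof}
Given a triple, a DAG $G_1$ on $C$ and a DAG $G_2$ on $V\setminus T$,
\emph{glue} them into a graph $G$ by adding all edges from $P$ to $T$ and from
$r$ to $C$. With $\pa_1,\pa_2$ denoting parents in $G_1,G_2$, this means
\begin{equation}
\label{eq:glue}
  \pa(v)=
  \begin{cases}
    \pa_2(v) & \text{if } v\notin T,\\
    P & \text{if } v=r,\\
    P\cup\{r\}\cup\pa_1(v) & \text{if } v\in C.
  \end{cases}
\end{equation}
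The new edges go forward in the order $V\setminus T,\{r\},C$, so $G$ is a DAG,
and $W(G)=\lambda W(G_1)W(G_2)$. Its indegrees are at most $d$ if and only if
those of $G_1$ are at most $d-|P|-1$ and those of $G_2$ are at most $d$. It
remains to prove two claims.

\medskip\noindent
\emph{Claim 1: $S$ is admissible for $G$ if and only if $C$ is admissible for
$G_1$ and $S\setminus T$ is admissible for $G_2$.}

We compare the conditions node by node. A node outside $T$ and its parents have
the same parent sets in $G$ as in $G_2$, so there the conditions for $G$ and
$G_2$ agree. At every node of $T$, (A1) is automatic, and at $r$, (A2) is
vacuous. Now let $v\in C$. In $G$, (A2) asks that $v$ be a copy. If $v$ is a
source of $G_1$, it copies $r$ in $G$, and (A2) is vacuous in $G_1$. Otherwise
(A2) asks that $v$ be a copy in $G_1$ too. Since $v$ then has a parent in $C$,
it can only copy a node $a\in C$, and by \eqref{eq:glue} it copies $a$ in $G$
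exactly when it does so in $G_1$.

\medskip\noindent
\emph{Claim 2: every DAG $G$ counted by $Z_d(V,S)$ is glued in exactly one
way.}

By (A2) and (A1), children of nodes of $S$ lie in $S$. Call a node of $S$ a
\emph{root} if it has no parent in $S$. Any other $v\in S$ copies some node $a$
by (A2). As $\fa(a)=\pa(v)$ meets $S$, the node $a$ is in $S$ or is a child of
a node of $S$; in both cases $a\in S$. By iteration and acyclicity, every
$v\in S$ ends a sequence $v_0,\dots,v_m=v$ in $S$, with $m\ge0$, in which $v_0$
is a root and each later node copies its predecessor. Hence
\begin{equation}
\label{eq:chain}
  \pa(v)=\pa(v_0)\cup\{v_0,\dots,v_{m-1}\}.
\end{equation}
In particular, $v_0$ is the only root in $\fa(v)$; call it the root of $v$. The
parents of $v$ in $S$ are $v_0,\dots,v_{m-1}$, and they have the same root as
$v$.

Let $r$ be the root of $v^*$, let $T$ be the set of nodes of $S$ with root $r$,
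and let $P=\pa(r)$. This triple occurs in the sum. No edge leaves $T$, because
a child of a node of $T$ lies in $S$ and has the same root. Together with
\eqref{eq:chain}, this gives \eqref{eq:glue} for the subgraphs $G_1,G_2$
induced on $C$ and $V\setminus T$. For uniqueness, note that in any gluing $r$
is a root in $\fa(v^*)$, the sets $P$ and $C$ are its parents and its children,
and $G_1,G_2$ are induced subgraphs.
\end{proof}

We now evaluate the two identities on type counts. Renaming nodes shows that
$Z_d(V,S)$ depends only on $d$ and on the vectors $\bk,\bs$ that count the
nodes of each type in $V,S$. Write it as $Z_d(\bk,\bs)$. For $\bk\neq\bz$,
Proposition~\ref{prop:cancel} becomes
\begin{equation}
\label{eq:rule1}
  Z_d(\bk,\bz)=\sum_{\bz\ne\bs\le\bk}(-1)^{|\bs|+1}\binom{\bk}{\bs}Z_d(\bk,\bs).
\end{equation}
For $\bs\ne\bz$, choose $v^*$ of any type $j$ with $s_j>0$. Grouping the
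triples of \eqref{eq:split} by the type counts $\bt$ of $T$, the type $i$ of
$r$, and the type counts $\bp$ of $P$ gives
\begin{equation}
\label{eq:rule2}
\begin{split}
  Z_d(\bk,\bs)=\sum_{\bd_j\le\bt\le\bs}\ \sum_{i:\,t_i>0}\
  \sum_{\substack{\bp\le\bk-\bs\\|\bp|\le d}}
  &\binom{\bs-\bd_j}{\bt-\bd_j}\,t_i\,\binom{\bk-\bs}{\bp}\,\lambda\\
  &\cdot Z_{d-|\bp|-1}(\bt-\bd_i,\bt-\bd_i)\;Z_d(\bk-\bt,\bs-\bt).
\end{split}
\end{equation}
Here $\lambda=c(\bp,\bt)\,c(\bd_i,\bt-\bd_i)\,e(\bk-\bt-\bp,\bt)$, with
$c(\bp,\bt)=\prod_{g,h\in[u]}c_{gh}^{\,p_gt_h}$ and likewise for $e$. This
yields the theorem of Bizzaro et al., with $d$ allowed to vary.

\begin{theorem}
\label{thm:main}
Fix a C$^2$ sentence $\Phi$ and weights. Given $n$ and $d$, the value
$\wfomc(\Phi\land\Ess(R,d),n)$ is computable in time bounded by a polynomial in
$n$ that does not depend on $d$. In particular, taking $d=n$, the indegree
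bound may be omitted.
\end{theorem}

\begin{proof}
We may assume $d\le n$. By Theorem~\ref{thm:reduction} it suffices to treat
$\Phi=\forall xy.\phi(x,y)$, with the weights given as input. Summing
\eqref{eq:models} over the type assignments and the essential DAGs gives
\[
  \wfomc(\Phi\land\Ess(R,d),n)
  =\sum_{|\bk|=n}\frac{n!}{k_1!\cdots k_u!}\;Z_d(\bk,\bz)\prod_{i\in[u]}w_i^{k_i}.
\]
Tabulate $Z_{d'}(\bk,\bs)$ for $-1\le d'\le d$, $\bs\le\bk$ and $|\bk|\le n$,
in order of increasing $|\bk|$, starting from $Z_{d'}(\bz,\bz)=1$. For each
$\bk\ne\bz$, first compute the entries with $\bs\ne\bz$ by \eqref{eq:rule2},
which refers only to smaller $|\bk|$, and then those with $\bs=\bz$ by
\eqref{eq:rule1}. There are $O(n^{2u+1})$ entries, each a sum of $O(n^{2u})$
terms. With binomial coefficients and powers computed in advance, this takes
$O(n^{4u+1})$ arithmetic operations, and $u$ depends only on $\phi$.

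For rational weights, first clear denominators; this multiplies the weight of
every interpretation by the same known factor. Each entry is then a sum of at
most $3^{n^2}$ products of at most $n^2$ integers $c_{ij},e_{ij}$. So all
numbers that occur have length polynomial in $n$ and in the length of the
weights.
\end{proof}

\section{Counting Essential DAGs without Logical Constraints}
\label{sec:special}

As an illustration, let $R$ be the only predicate, with unit weights, and let
$\phi=\top$. Then $u=1$ and $c_{11}=e_{11}=1$. Starting from $Z_d(0,0)=1$, the
two rules for $n\ge1$ and $1\le s\le n$ are
\begin{align*}
  Z_d(n,s)&=\sum_{t=1}^{s}\sum_{p=0}^{d}t\binom{s-1}{t-1}\binom{n-s}{p}
            Z_{d-p-1}(t-1,t-1)\,Z_d(n-t,s-t),\\
  Z_d(n,0)&=\sum_{s=1}^{n}(-1)^{s+1}\binom{n}{s}Z_d(n,s).
\end{align*}
Table~\ref{tab:values} lists the values for $d=2$. The entries
$4,55,1511,68926$ in the column $s=0$ agree with Table~1 of \citet{bsm}.
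Taking $c_{11}=q$ instead inserts the factor $q^{pt+t-1}$ in the first sum, and
the coefficient of $q^m$ in $Z_d(n,0)$ then counts the essential DAGs with $m$
edges and indegrees at most $d$.

\begin{table}[ht]
\centering
\begin{tabular}{c|rrrrrrr}
$n\backslash s$ & 0 & 1 & 2 & 3 & 4 & 5 & 6\\
\midrule
1 & 1 & 1\\
2 & 1 & 2 & 3\\
3 & 4 & 4 & 8 & 16\\
4 & 55 & 28 & 22 & 44 & 101\\
5 & 1511 & 605 & 228 & 151 & 300 & 756\\
6 & 68926 & 24176 & 7205 & 2116 & 1228 & 2442 & 6607\\
\end{tabular}
\caption{The numbers $Z_2(n,s)$. The column $s=0$ counts the essential DAGs on
$n$ labelled nodes with indegrees at most $2$.}
\label{tab:values}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

Letting copies cancel reduces counting with the essential DAG axiom to one
involution and one decomposition. Nothing about the parents of individual nodes
has to be stored. This shortens the proof of the theorem of Bizzaro, Serafini
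and Malhotra and removes its restriction to bounded indegree. We do not know
whether a similar cancellation handles Markov equivalence classes of arbitrary
size.

\end{document}
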